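# Nested Instrumental Variables Analysis: Short Proofs of Identification and Efficiency from One Adjusted Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrumental variable (IV) often comes in a weaker and a stronger version. When every complier with the weaker version also complies with the stronger one, Wang, Zhao, Dukes and Zhang showed that the average treatment effects among always-compliers and among switchers are identified. In this article, we prove their theorem, under the same assumptions, from one calculation with the adjusted outcome $Y-tD$. All four identification formulas are read off an identity that is affine in $t$, without enumerating principal strata or applying Bayes' rule. The same adjusted outcome gives short, self-contained proofs of their two companion theorems, on the canonical gradient and on the cross-fitted estimator. In particular, the gradient follows from an exact difference formula, and no nuisance function is differentiated. The argument also corrects a sign in their sensitivity analysis.

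## 1 Introduction

### 1.1 Instrumental variable (IV); nested IV; switcher average treatment effect

In a randomized trial with noncompliance, assignment is an IV for the treatment taken. If there are no defiers, it identifies the average effect among compliers (Imbens and Angrist, 1994; Angrist et al., 1996). Who complies depends on how treatment is encouraged, so two versions of the encouragement carry information about two different groups.

Wang et al. (2024), henceforth WZDZ, were led to this setting by a cancer screening trial whose consent process changed during enrollment. They assume that the two complier groups are nested. Members of the smaller group are *always-compliers*, and the remaining members of the larger group are *switchers*. Their main result, Theorem 1, identifies the average effect in each group, both marginally and given covariates. Their Theorems 2 and 3 give the canonical gradient of the switcher average treatment effect and an efficient estimator. We keep this numbering, which is that of their revised arXiv version.

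### 1.2 Existing proofs; related identification arguments

To prove Theorem 1, WZDZ tabulate sixteen response patterns and reduce them to six strata. They expand two outcome contrasts and two treatment contrasts over the strata. They then form the conditional ratios and integrate them against the covariate density within a stratum, found by Bayes' rule. For Theorem 2, they apply the quotient rule to known gradients of adjusted means. For Theorem 3, they apply the delta method to root-$n$ expansions of the numerator and the denominator.

The closest general results are those of Heckman and Pinto (2018) and Goff (2024), who write a stratum indicator as a linear combination of potential treatments; Xie (2020) treats covariates. That idea is used below. Their theorems, however, require the whole instrument to be exogenous, and they identify the two potential outcome means separately. Under the assumptions of WZDZ these means need not be identified (Example S1), so this route does not give Theorem 1. Caro-Burnett (2026) studies the same ratio of differences for two subpopulations of identical composition, with effects that are invariant within behavioral types.

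### 1.3 Implications of adjusting the outcome

We work throughout with

$$R_t=Y-tD,\qquad t\in\mathbb R,$$

where $Y$ is the outcome and $D$ is the treatment. This has three consequences.

- **Identification.** One contrast of $R_t$ replaces the four expansions. We divide only in the last step, so the marginal formulas need no separate argument.
- **The gradient.** At the true value of $t$, the change in the parameter between two laws is an exact difference of two means of one function. No known gradient is quoted, and there is no remainder to bound.
- **Estimation.** Only the adjusted outcome needs a root-$n$ expansion. For the denominator, consistency suffices.

The ingredients are classical. The adjusted outcome goes back to Anderson and Rubin (1949), and Robins (1994) and Rosenbaum (1996) used it for noncompliance. Imbens and Angrist (1994) factor the effect of the IV on $Y$ into its effect on $D$ times the treatment effect. Our contribution is to arrange these ideas so that most steps of the earlier proofs drop out.

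Section 2 sets out the framework and the identification theorem. Section 3 considers failure of nesting, Section 4 treats estimation, and Section 5 closes with a discussion. Proofs are collected in Supplemental Material S1. The proof of Theorem 1, in S1.1, uses only Section 2.

## 2 Nested instrumental variables framework

### 2.1 Potential outcomes

One observation is $O=(Z,X,D,Y)\sim P_0$. Here $Z\in\{0_a,1_a,0_b,1_b\}$ is the IV, $X$ is a covariate vector, $D\in\{0,1\}$, and $Y$ is real. Put $G=g$ when $Z\in\{0_g,1_g\}$.

The potential treatments and outcomes are $D(z)$ and $Y(d,z)$. As usual, the potential outcomes are taken to be integrable. For $g\in\{a,b\}$, write

$$
\begin{aligned}
Y_z&=Y(D(z),z),\qquad C_g=D(1_g)-D(0_g),\\
\delta_g(X)&=\mathbb E[Y\mid Z=1_g,X]-\mathbb E[Y\mid Z=0_g,X],\\
\eta_g(X)&=\mathbb E[D\mid Z=1_g,X]-\mathbb E[D\mid Z=0_g,X].
\end{aligned}
$$

For an event $A$, $\mathbb E[V\mid A,X]$ means $\mathbb E[V\mathbf 1_A\mid X]/P(A\mid X)$. Relations between random variables hold almost surely.

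### 2.2 Identification assumptions

The assumptions are those of WZDZ. Each is imposed for all $d$, $z$ and $g$.

**Assumption 1 (Standard IV assumptions).**

- (i) *(Consistency.)* On $\{Z=z\}$, $D=D(z)$ and $Y=Y_z$.
- (ii) *(Exclusion restriction.)* $Y(d,z)=Y(d)$.
- (iii) *(IV independence.)* $Z$ is independent of the pair $(D(z),Y(d))$ given $(X,G)$.
- (iv) *(IV relevance.)* $P(Z=z\mid X)>0$ and $\eta_g(X)\ne0$.

**Assumption 2 (Nested IV assumptions).**

- (i) *(Mean effect exchangeability over $G$.)* The conditional means of $Y_{1_g}-Y_{0_g}$ and of $C_g$ given $(G,X)$ do not depend on $G$.
- (ii) *(Partial monotonicity.)* $C_g\ge0$.
- (iii) *(Nonequal compliance.)* $\eta_a(X)\ne\eta_b(X)$.
- (iv) *(Nested IV.)* $C_a=1$ implies $C_b=1$.

We do not assume that $G$ is exogenous, and we use Assumption 1(iii) for only one pair at a time.

### 2.3 Principal strata; causal estimands; identification results

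The always-compliers and the switchers are the events

$$\mathrm{ACO}=\{C_a=C_b=1\},\qquad \mathrm{SW}=\{C_a=0,\ C_b=1\}.$$

Let $\tau=Y(1)-Y(0)$. Define $\mathrm{SWATE}(X)=\mathbb E[\tau\mid\mathrm{SW},X]$ and $\mathrm{SWATE}=\mathbb E[\tau\mid\mathrm{SW}]$. Define $\mathrm{ACOATE}(X)$ and $\mathrm{ACOATE}$ in the same way from ACO. Theorem 1 expresses all four in terms of $P_0$.

**Theorem 1 (WZDZ).** *Under Assumptions 1 and 2,*

$$
\mathrm{ACOATE}(X)=\frac{\delta_a(X)}{\eta_a(X)},\qquad
\mathrm{SWATE}(X)=\frac{\delta_b(X)-\delta_a(X)}{\eta_b(X)-\eta_a(X)},
$$

$$
\mathrm{ACOATE}=\frac{\mathbb E[\delta_a(X)]}{\mathbb E[\eta_a(X)]},\qquad
\mathrm{SWATE}=\frac{\mathbb E[\delta_b(X)-\delta_a(X)]}{\mathbb E[\eta_b(X)-\eta_a(X)]}.
$$

The proof reads these formulas off the identity

$$\delta_g(X)-t\,\eta_g(X)=\mathbb E[(\tau-t)\,C_g\mid X],\qquad t\in\mathbb R.\tag{1}$$

## 3 Sensitivity to violation of the nested IV assumption

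Without nesting, the stratum $\mathrm{DFN}=\{C_a=1,\ C_b=0\}$ may be present. Identity (1) does not use nesting, so it also shows what the switcher formula measures in that case.

**Proposition 1.** *Under Assumptions 1 and 2(i)–(iii),*

$$
\frac{\delta_b(X)-\delta_a(X)}{\eta_b(X)-\eta_a(X)}
=\frac{\mathbb E[\tau\mathbf 1_{\mathrm{SW}}\mid X]-\mathbb E[\tau\mathbf 1_{\mathrm{DFN}}\mid X]}{P(\mathrm{SW}\mid X)-P(\mathrm{DFN}\mid X)}.
$$

**Remark 1 (A sign correction).** Proposition 4 of WZDZ amounts to this formula with plus signs on the right, which would make the ratio a convex combination of two stratum effects. The minus signs are needed, as they are for ordinary defiers (Angrist et al., 1996). For example, let $Z$ be completely randomized. Give ACO, SW and DFN probabilities $1/4,1/2,1/4$ and effects $1,1,3$. Then $(\delta_a,\eta_a)=(1,1/2)$ and $(\delta_b,\eta_b)=(3/4,3/4)$. The ratio is $-1$, although every effect is positive.

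## 4 Estimation and inference

### 4.1 Canonical gradient

Write $Pf$ for $\int f\,dP$. Put $\sigma(1_b)=\sigma(0_a)=1$ and $\sigma(0_b)=\sigma(1_a)=-1$. For a law $P$ with $\pi_P(z,x)=P(Z=z\mid X=x)>0$, define

$$
\Delta f(x)=\sum_z\sigma(z)f(z,x),\qquad
\alpha_P(z,x)=\frac{\sigma(z)}{\pi_P(z,x)},\qquad
\mu_{V,P}(Z,X)=\mathbb E_P[V\mid Z,X].
$$

The functional that identifies SWATE is

$$\Psi_P=P\Delta\mu_{Y,P}/\omega_P,\qquad \omega_P=P\Delta\mu_{D,P}.$$

A subscript $0$ stands for $P_0$. Let $R=Y-\Psi_0D$. By linearity,

$$P\Delta\mu_{R,P}=\omega_P(\Psi_P-\Psi_0).\tag{2}$$

Finally, define the augmented inverse probability weighted score (Robins et al., 1994)

$$U(V;\alpha,f)=\Delta f(X)+\alpha(Z,X)\{V-f(Z,X)\}.$$

We generate the nonparametric tangent space by the usual paths $dP_\varepsilon=(1+\varepsilon h)\,dP_0$, with $h$ bounded and $P_0h=0$ (van der Vaart, 1998, Chapter 25). The canonical gradient is the mean-zero $\phi\in L^2(P_0)$ such that $\frac{d}{d\varepsilon}\Psi_{P_\varepsilon}|_{\varepsilon=0}=P_0[h\phi]$ for all these $h$. It is unique because they are dense among mean-zero functions in $L^2(P_0)$. Other regular submodels are treated in Supplemental Material S2.1.

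The conditions of Theorem 2 say only that the objects in it exist.

**Theorem 2 (WZDZ).** *Suppose that $\pi_0>0$, $\omega_0\ne0$, and $Y$ and $\Delta\mu_{Y,0}$ are integrable. If*

$$\phi_0=U(R;\alpha_0,\mu_{R,0})/\omega_0$$

*is square integrable, then it is the canonical gradient of $\Psi$ at $P_0$. The nonparametric efficiency bound is therefore $P_0\phi_0^2$.*

By linearity, $\omega_0\phi_0=U(Y;\alpha_0,\mu_{Y,0})-\Psi_0U(D;\alpha_0,\mu_{D,0})$. Writing out the four values of $Z$ shows that $\phi_0$ is the function that WZDZ call $D_{P_0}$.

### 4.2 Nonparametric efficient estimator

Split an i.i.d. sample of size $n$ into a fixed number $K\ge2$ of equal folds, independently of the data. Let $\mathbb P_n$ and $\mathbb P_{n,k}$ be the empirical laws of the sample and of fold $k$. Fit $\hat\pi_k$, $\hat\mu_{Y,k}$ and $\hat\mu_{D,k}$ outside fold $k$, and put

$$
\hat\alpha_k=\sigma/\hat\pi_k,\qquad
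\hat\mu_{R,k}=\hat\mu_{Y,k}-\Psi_0\hat\mu_{D,k},\qquad
\hat U_{V,k}=U(V;\hat\alpha_k,\hat\mu_{V,k}).
$$

The estimating equation-based estimator of WZDZ is

$$
\hat\psi_{ee}=\frac1K\sum_{k=1}^K\hat\psi_k,\qquad
\hat\psi_k=\frac{\mathbb P_{n,k}\hat U_{Y,k}}{\mathbb P_{n,k}\hat U_{D,k}}.
$$

Theorem 3 shows that it attains the bound. Write $\|\cdot\|$ for the $L^2(P_0)$ norm and $\|f\|_z=\|f(z,X)\|$.

**Theorem 3 (WZDZ).** *Suppose that, for all $z$ and $k$:*

- *(a) $P_0Y^2<\infty$, $\omega_0\ne0$, and $\pi_0,\hat\pi_k\ge c$ for a constant $c>0$;*
- *(b) $\|\hat\pi_k-\pi_0\|_z$, $\|\hat\mu_{Y,k}-\mu_{Y,0}\|_z$ and $\|\hat\mu_{D,k}-\mu_{D,0}\|_z$ are $o_p(1)$;*
- *(c) $\|\hat\pi_k-\pi_0\|_z\,\|\hat\mu_{R,k}-\mu_{R,0}\|_z=o_p(n^{-1/2})$.*

*Then*

$$\sqrt n(\hat\psi_{ee}-\Psi_0)=\sqrt n\,\mathbb P_n\phi_0+o_p(1)\rightsquigarrow\mathcal N(0,P_0\phi_0^2).$$

**Remark 2 (Rate of convergence).** WZDZ impose the product rate for both $Y$ and $D$, which implies (c). They also bound $\mu_{Y,0}$ and keep $P_0(D=1\mid Z,X)$ away from $0$ and $1$. We need neither bound, so one-sided noncompliance is covered.

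**Remark 3 (Finite variance).** Under the conditions of WZDZ, $P_0Y^2<\infty$ is equivalent to $\phi_0\in L^2(P_0)$, which is implicit in calling $\phi_0$ a gradient. They state it only for the normal limit. Example S2 shows that the linear expansion can also fail without it.

## 5 Discussion

The identification theorem reduces to identity (1) and the fact that the difference of the indicators of two nested events is an indicator. The original proof was already elementary, and the gain here is in the number of steps. For the companion theorems, the proofs also dispense with quoted influence functions and with some regularity conditions. We have not revisited the homogeneity tests or the partial identification results of WZDZ.

---

# Supporting Information

## S1 Proofs

### S1.1 Proof of Theorem 1

By consistency and exclusion, on $\{Z=z\}$ the adjusted outcome $R_t$ equals

$$R_t(z):=Y_z-tD(z)=D(z)\{Y(1)-t\}+\{1-D(z)\}Y(0).$$

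Thus $R_t(1_g)-R_t(0_g)=(\tau-t)C_g$. Assumption 1(iii), applied to each of the two terms on the right of the display, and then Assumption 2(i) give

$$\delta_g(X)-t\,\eta_g(X)=\mathbb E[R_t(1_g)-R_t(0_g)\mid G=g,X]=\mathbb E[(\tau-t)C_g\mid X].$$

This is (1). By Assumptions 2(ii) and 2(iv), $C_a=\mathbf 1_{\mathrm{ACO}}$ and $C_b-C_a=\mathbf 1_{\mathrm{SW}}$. Comparing coefficients in $t$, we get

$$
(\delta_a,\ \eta_a)=\mathbb E[(\tau,1)\,\mathbf 1_{\mathrm{ACO}}\mid X],\qquad
(\delta_b-\delta_a,\ \eta_b-\eta_a)=\mathbb E[(\tau,1)\,\mathbf 1_{\mathrm{SW}}\mid X].
$$

The second coordinates are probabilities, and they are positive by Assumptions 1(iv) and 2(iii). Dividing the first coordinate by the second gives the conditional formulas. Taking expectations before dividing gives the marginal formulas. ∎

### S1.2 Proof of Proposition 1

Identity (1) used only Assumptions 1 and 2(i). Under Assumption 2(ii), $C_b-C_a=\mathbf 1_{\mathrm{SW}}-\mathbf 1_{\mathrm{DFN}}$. Subtract (1) for $g=a$ from (1) for $g=b$, compare coefficients, and divide, as Assumption 2(iii) permits. ∎

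### S1.3 Proof of Theorem 2

We first derive the mixed bias identity (see Rotnitzky et al., 2021):

$$P\,U(V;\alpha,f)=P\Delta\mu_{V,P}+P[(\alpha-\alpha_P)(\mu_{V,P}-f)].\tag{S1}$$

It holds whenever $V$, $\Delta f$, $\alpha(V-f)$ and $\alpha_P(V-f)$ are $P$-integrable. Put $u=\mu_{V,P}-f$. Conditioning on $(Z,X)$ turns the left side into $P\Delta\mu_{V,P}-P\Delta u+P[\alpha u]$. Conditioning on $X$ gives $P[\alpha_Pu]=P\Delta u$, and (S1) follows.

Now let $dP_\varepsilon=(1+\varepsilon h)\,dP_0$, write a subscript $\varepsilon$ for $P_\varepsilon$, and put

$$U_\varepsilon=U(R;\alpha_\varepsilon,\mu_{R,0}).$$

The density $1+\varepsilon h$ tends to $1$ uniformly. Every conditional probability therefore changes by a factor that tends to $1$ uniformly. Hence $\omega_\varepsilon\to\omega_0$, and $\alpha_\varepsilon/\alpha_0\to1$ uniformly. Since $\alpha_0(R-\mu_{R,0})=\omega_0\phi_0-\Delta\mu_{R,0}$ is integrable, $U_\varepsilon\to\omega_0\phi_0$ in $L^1(P_0)$, and (S1) applies to $U_\varepsilon$ under both laws.

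The function $U_\varepsilon$ has the correct weight under $P_\varepsilon$ and the correct regression under $P_0$. So the product term in (S1) vanishes under both laws. By (2), $P_0U_\varepsilon=0$ and

$$\omega_\varepsilon(\Psi_\varepsilon-\Psi_0)=(P_\varepsilon-P_0)U_\varepsilon=\varepsilon\,P_0[hU_\varepsilon].\tag{S2}$$

Divide by $\varepsilon\omega_\varepsilon$ and let $\varepsilon\to0$. The derivative is $P_0[h\phi_0]$. Also $P_0\phi_0=P_0U_0/\omega_0=0$. ∎

The general connection between orthogonal scores and pathwise differentiability is known; see Chen et al. (2026).

### S1.4 Proof of Theorem 3

Fix a fold and drop $k$ from the fitted functions. Linearity gives the exact formula

$$\hat\psi_k-\Psi_0=\frac{\mathbb P_{n,k}\hat U_R}{\mathbb P_{n,k}\hat U_D}.\tag{S3}$$

We expand both averages by the usual cross-fitting argument (Chernozhukov et al., 2018; Kennedy, 2022). For $V\in\{R,D\}$, put $U_V=U(V;\alpha_0,\mu_{V,0})$, $e=V-\mu_{V,0}$ and $r=\hat\mu_V-\mu_{V,0}$. Then

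$$\hat U_V-U_V=(\hat\alpha-\alpha_0)e+\Delta r-\hat\alpha r.$$

The last two terms have norm $o_p(1)$ by (a) and (b). So does the first, because $e\in L^2(P_0)$ and, for every $M$,

$$\|(\hat\alpha-\alpha_0)e\|\le Mc^{-2}\|\hat\pi-\pi_0\|+c^{-1}\|e\,\mathbf 1_{\{|e|>M\}}\|.$$

Given the data outside the fold, $(\mathbb P_{n,k}-P_0)(\hat U_V-U_V)$ has mean zero and variance at most $(K/n)\|\hat U_V-U_V\|^2$. It is $o_p(n^{-1/2})$ by Chebyshev's inequality. With (S1) and the Cauchy–Schwarz inequality, this gives

$$|\mathbb P_{n,k}(\hat U_V-U_V)|\le c^{-1}\sum_z\|\hat\pi-\pi_0\|_z\,\|r\|_z+o_p(n^{-1/2}).$$

For $V=D$, condition (b) and the law of large numbers show that the denominator in (S3) is $\omega_0+o_p(1)$. For $V=R$, condition (c) shows that the numerator is $\omega_0\mathbb P_{n,k}\phi_0+o_p(n^{-1/2})$.

The function $\phi_0$ has mean zero, and its variance is finite by (a). Thus $\mathbb P_{n,k}\phi_0=O_p(n^{-1/2})$, and

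$$\hat\psi_k-\Psi_0=\mathbb P_{n,k}\phi_0+o_p(n^{-1/2}).$$

Average over $k$ and apply the central limit theorem. ∎

## S2 Additional details

### S2.1 Other regular submodels

The first equality in (S2) does not depend on the form of the path. Let $P_\varepsilon$ have root densities $q_\varepsilon$ with $(q_\varepsilon-q_0)/\varepsilon\to hq_0/2$ in $L^2$. Suppose that $\mu_{R,0}$, $\alpha_\varepsilon$ and $P_\varepsilon Y^2$ are bounded uniformly in $\varepsilon$. We check that the derivative is again $P_0[h\phi_0]$.

For $V\in[0,1]$ and any conditioning variable $W$, let $u(W)$ be the sign of $\mathbb E_\varepsilon[V\mid W]-\mathbb E_0[V\mid W]$. Then

$$
P_0\big|\mathbb E_\varepsilon[V\mid W]-\mathbb E_0[V\mid W]\big|
=(P_0-P_\varepsilon)\big[u(W)\{\mathbb E_\varepsilon[V\mid W]-V\}\big]
\le\int|q_\varepsilon^2-q_0^2|\to0.
$$

Hence $\alpha_\varepsilon\to\alpha_0$ in $P_0$-probability and $\omega_\varepsilon\to\omega_0$. The functions $U_\varepsilon(q_\varepsilon+q_0)$ are bounded in $L^2$, so

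$$
\frac{(P_\varepsilon-P_0)U_\varepsilon}{\varepsilon}
=\int U_\varepsilon(q_\varepsilon+q_0)\frac{q_\varepsilon-q_0}{\varepsilon}
=P_0\Big[h\,U_\varepsilon\,\frac{1+q_\varepsilon/q_0}{2}\Big]+o(1).
$$

The multiplier of $h$ is bounded in $L^2(P_0)$ and tends to $\omega_0\phi_0$ in probability. It therefore converges weakly in $L^2(P_0)$, which proves the claim.

### S2.2 Two examples

**Example S1 (Separate potential outcome means are not identified).** There are no covariates. Let $Z$ be uniform and independent of the response pattern $(D(0_a),D(1_a),D(0_b),D(1_b))$. The pattern is $(0,1,0,1)$, $(0,0,0,1)$ or $(0,0,0,0)$ with equal probability. These events are ACO, SW and a never-taker event $N$. For $\kappa=\pm1$, let the potential outcomes be associated with the realized $G$ through

$$Y(0)=Y(1)=\kappa\,\mathbf 1_{\{G=a\}}(\mathbf 1_{\mathrm{SW}}-\mathbf 1_N).$$

Given $G$, the IV is independent of all potential treatments and outcomes. Also $\tau=0$, so Assumptions 1 and 2 hold. When $G=a$, the groups SW and $N$ are untreated and equally likely. The observed law is therefore the same for both values of $\kappa$. Yet $\mathbb E[Y(d)\mid\mathrm{SW}]=\kappa/2$.

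**Example S2 (Finite variance cannot be dropped from Theorem 3).** There are no covariates, and $Z$ is uniform. Let $P_0(D=1\mid Z=z)$ be $1/4,1/2,1/4,3/4$ at $z=0_a,1_a,0_b,1_b$. Let $Y$ be symmetric stable of index $3/2$ and independent of $(Z,D)$. Then $\Psi_0=0$ and $\omega_0=1/4$.

Use the true regressions and $\hat\pi(z)=\{1+\sigma(z)n^{-1/12}/2\}/4$. All the boundedness, consistency and product rate conditions of WZDZ hold. In (S3), the numerator is $\mathbb P_{n,k}[\hat\alpha Y]=O_p(n^{-1/3})$ and the denominator is $1/4+O_p(n^{-1/2})$. Hence

$$\hat\psi_{ee}-\mathbb P_n\phi_0=4\,\mathbb P_n[(\hat\alpha-\alpha_0)Y]+O_p(n^{-5/6}).$$

Given the IV values, the first term on the right is symmetric stable, with scale of exact order $n^{-1/12}n^{-1/3}=n^{-5/12}$. It is not $o_p(n^{-1/2})$.
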